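# Beyond Noise Conditioning: Stopping and Sampling from a Single Score Field

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is normally told the noise level of its input. Models trained without this information often generate well, but the available guarantees need low-dimensional data, for which the input reveals the noise level. We show that no geometric assumption is needed. When the training time is exponentially distributed, the score-weighted divergence of the noise-blind field gives the exact rate at which the reverse diffusion should be stopped. The training loss does not control this divergence pointwise, but it does control its integral along the sampled path. This yields a sampler with no noise input, auxiliary network or derivative evaluations. For every law on $\mathbb R^d$ with second moment at most $d$, it reaches total variation error $\varepsilon$ at noise level of order $\delta$ in $\widetilde O(d\,\varepsilon^{-5}\delta^{-3})$ evaluations of an $L^2$-accurate field. An excess risk of order $1/d$ suffices, up to logarithms and powers of $\varepsilon$ and $\delta$, and no sampler can tolerate a larger order in $d$. We also show that blind score matching needs accuracy polynomial in $\delta$ under every weighting of the noise levels, whereas conditional models need only logarithmic accuracy.

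## 1 Introduction

Score-based generative models learn to undo a gradual corruption of the data. Let $X\sim p$ on $\mathbb R^d$, let $Z$ be independent of $X$ with the standard Gaussian law $\gamma$, and let $p_t$ be the density of

$$\alpha_tX+\sigma_tZ,\qquad \alpha_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t}.$$

Given estimates of the scores $\nabla\log p_t$ at all noise levels, one can sample essentially any $p$ in polynomial time (Chen et al., 2023; Benton et al., 2024). A *noise-blind* model removes the time input. It draws a random time $T$ and fits one vector field by minimizing

$$\mathcal R(f)=\mathbb E\,\bigl|f(\alpha_TX+\sigma_TZ)+Z/\sigma_T\bigr|^2.\tag{1}$$

Time-independent fields work well in practice (Li et al., 2019; Kadkhodaie and Simoncelli, 2021; Wang and Du, 2025). Sun et al. (2025) asked whether noise conditioning is necessary at all.

Existing explanations argue that the missing input is redundant. If the data have low intrinsic dimension, a noisy point determines its own noise level, and the blind model imitates a conditional one (Kadkhodaie et al., 2026). For general $p$ this fails, and the field averages scores from very different times. We ask whether that average still suffices for efficient generation.

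It does, provided the sampler stops at a random time. The sampler never needs to know its current noise level, because the field determines when it should stop.

1. **A stopping rate contained in the field** (§2). The score-weighted divergence of the blind field gives the rate at which the reverse diffusion must be stopped to output the smoothed data law exactly (Props. 3 and 4). The Fisher information of that law controls the variation of the field along the path (Prop. 5).

2. **Convergence for every data law** (§3). The accumulated stopping rate can be computed from the iterates and is stable under $L^2$ error in the field (Prop. 6). The resulting sampler needs nearly linearly many evaluations in $d$ (Thm. 7). At a higher polynomial cost, a different training law removes the stopping rule as well (Prop. 8).

3. **The accuracy that blindness costs** (§4). The excess risk of order $1/d$ required by Thm. 7 is optimal in $d$. A polynomial dependence on the final noise level is unavoidable for every law of $T$ (Thm. 9). Conditional models pay neither cost.

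**Positioning.** The closest quantitative result is that of Kadkhodaie et al. (2026), who prove polynomial convergence of blind denoisers under low intrinsic dimension. The closest construction is that of Christensen et al. (2025), who reverse a diffusion at an exponential time. They stop on hitting the data support, which requires that support to be polar, and hence lower-dimensional. We use the same classical reversal (Nagasawa, 1964), but recover the stopping rule from an inexact field, for supports of any dimension. To our knowledge, Thm. 7 is the first polynomial guarantee for a noise-blind model under only a moment assumption. App. B discusses further work and credits the techniques we use.

## 2 What a blind score determines

We first assume that the minimizer of (1) is known. Proofs are in App. C. Throughout, $\lesssim$ hides universal constants.

**Assumption 1 (Normalization).** $\mathbb E|X|^2\le d$.

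Every law with a finite second moment satisfies this after rescaling. Since $p$ may be singular, we measure total variation against a slightly smoothed law. Fix $\delta\in(0,\frac12]$ and put

$$\bar p=\frac1\delta\int_\delta^{2\delta}p_t\,dt .$$

Coupling through $X$ gives $W_2^2(\bar p,p)\le4\delta d$, a squared error of at most $4\delta$ per coordinate.

**Example 2 (An unreadable noise level).** Let $p^\omega(x)=(1+\frac12\sin\omega x_1)\gamma(x)$. Then

$$p^\omega_t(y)/\gamma(y)=1+\tfrac12e^{-\omega^2\sigma_t^2/2}\sin(\omega\alpha_ty_1).\tag{2}$$

This ratio lies in $[\frac12,\frac32]$. In every dimension, the posterior of $T$ given the noisy input is therefore within a factor $3$ of its prior.

### 2.1 The noise mixture and its source

Take $T=\delta+\mathrm{Exp}(\lambda)$, with rate $\lambda\in(0,1]$. The network input has density

$$\mu=\lambda\int_\delta^\infty e^{-\lambda(t-\delta)}p_t\,dt .$$

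The minimizer of (1) is the *blind score* $s=\nabla\log\mu$, and the excess risk is $\mathcal R(f)-\mathcal R(s)=\mathbb E_\mu|f-s|^2$ (Vincent, 2011). We also use scores relative to $\gamma$:

$$u(y)=s(y)+y,\qquad u_t=\nabla\log(p_t/\gamma).$$

**Proposition 3 (Source identity).** *The positive function $k:=\lambda p_\delta/\mu$ satisfies*

$$k=\lambda-\bigl(\nabla\!\cdot u+u\cdot s\bigr).\tag{3}$$

The bracket is the Stein operator of $\mu$ applied to $u$. Nguyen and Malysheva (2026) use this score form of the Fokker–Planck balance to constrain an unknown time-independent drift by a known source. In (3) the field is known, and it determines the source.

### 2.2 Exact generation by stopping

Insert the blind score into the usual reverse diffusion:

$$dY_t=b(Y_t)\,dt+\sqrt2\,dB_t,\qquad b(y)=y+2s(y),\qquad Y_0\sim\mu.\tag{4}$$

Its invariant density is proportional to $\mu^2/\gamma$, so a long run does not in general produce the data. Instead, draw an independent threshold $\zeta\sim\mathrm{Exp}(1)$ and define the cumulative hazard and stopping time

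$$H_t=\int_0^tk(Y_r)\,dr,\qquad \tau=\inf\{t:H_t\ge\zeta\}.$$

Below, "OU" refers to the Ornstein–Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,dW_t$.

**Proposition 4 (Reversal).** *We have $\tau\sim\mathrm{Exp}(\lambda)$. Moreover:*

1. *Given $\tau>t$, the path $(Y_{t-r})_{r\le t}$ is an OU process started from $\mu$.*
2. *Given $\tau$, the path $(Y_{\tau-r})_{r\le\tau}$ is an OU process started from $p_\delta$.*

*In particular, $Y_\tau\sim p_\delta$.*

Prop. 4 is a case of Nagasawa's theorem, and we include a direct proof. To discretize (4), we need to know how fast the field varies. It can change abruptly where two noise levels compete to explain the same point, but the average variation is linear in $d$.

**Proposition 5 (Average regularity).** *Let $\Sigma=2(\nabla u)^2+k\,(u_\delta-u)(u_\delta-u)^\top$. Then*

$$\frac{\mathbb E_\mu\operatorname{tr}\Sigma}{\lambda}\le\frac d{2\delta},\qquad \frac{\mathbb E_\mu k^2}{\lambda}\le\lambda+\frac d{8\delta},\qquad \mathbb E_\mu|u|^2\le\frac{\lambda d}2\log\frac1\delta .$$

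## 3 Sampling from an inexact field

Now let $\hat s$ be any measurable field with $\mathbb E_\mu|\hat s-s|^2\le\varepsilon_{\rm sc}^2$, and write $\hat u(y)=\hat s(y)+y$. We cannot substitute $\hat u$ into (3) pointwise, since its divergence may be arbitrarily large or undefined. Proofs for this section are in Apps. D–F.

### 3.1 A derivative-free stopping rule

Along a diffusion path, the quadratic covariation of a field with the path is twice the integral of its divergence. We use the discrete version of this fact.

**Sampler.** Fix integers $J$ and $N$, and set $h=\delta/J$.

1. Draw independently $y_0\sim\gamma$, $\zeta\sim\mathrm{Exp}(1)$, and $j$ uniform on $\{1,\dots,J\}$. Set $\hat H_0=0$.
2. With independent standard Gaussians $z_i$, iterate

$$y_{i+1}=y_i+h\bigl(y_i+2\hat s(y_i)\bigr)+\sqrt{2h}\,z_i,\tag{5}$$

$$\hat H_{i+1}=\hat H_i+h\bigl(\lambda-\hat u(y_i)\cdot\hat s(y_i)\bigr)-\tfrac12\bigl(\hat u(y_{i+1})-\hat u(y_i)\bigr)\cdot(y_{i+1}-y_i).\tag{6}$$

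3. Stop at the first $n$ with $\hat H_n\ge\zeta$, or at $n=N$. Output $y_{\max(n-j,0)}$.

Each step uses one new evaluation of $\hat s$. The increments in (6) can be negative and individually inaccurate. Their partial sums are nevertheless uniformly accurate.

**Proposition 6 (Stability of the cumulative hazard).** *Suppose $\lambda\log(1/\delta)\le1$ and $\varepsilon_{\rm sc}\le1$. Evaluate (6) along the exact diffusion, with $y_i=Y_{ih}$, and put $\mathcal E_t=\sup_{r\le t}|\hat H_{\lfloor r/h\rfloor}-H_r|$. Then*

$$\mathbb E\,\mathcal E_\tau\lesssim\frac{\varepsilon_{\rm sc}\sqrt d}{\lambda}+\sqrt{\frac{hd}{\delta}}+h\Bigl(\frac d\delta+\frac d\lambda\Bigr).$$

The field error enters (6) at both ends of each step. Up to drift terms, its contribution at the left ends is a martingale in sampling time. Its contribution at the right ends is a martingale in the opposite direction, by Prop. 4. Neither estimate involves a derivative of the error.

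### 3.2 Convergence

**Theorem 7 (Noise-blind sampling).** *Let $p$ satisfy Asm. 1 and let $\varepsilon,\delta\in(0,\frac12]$. Set*

$$\Lambda=\log\frac d{\varepsilon\delta},\qquad \lambda=\frac\varepsilon\Lambda,\qquad J=\Bigl\lceil\frac d{\lambda^4\delta^2}\Bigr\rceil,\qquad N=\Bigl\lceil\frac\Lambda{\lambda h}\Bigr\rceil .$$

*If $\varepsilon_{\rm sc}^2\le\lambda^6\delta^2/d$, then the output law $\hat p$ satisfies $\mathrm{TV}(\hat p,\bar p)\lesssim\varepsilon$. The number of evaluations of $\hat s$ is at most*

$$N+1\lesssim\frac{d\,\Lambda^6}{\varepsilon^5\delta^3}.$$

The random step backward in the sampler matters here. Prop. 6 shows that the stopping time is nearly right, but the field error could still bias the choice among nearby iterates. Going back a uniform number of steps turns a timing error $r$ into a total variation error of order $r/\delta$, with no factor of $d$.

### 3.3 Equilibrium sampling

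The stopping rule can be dropped if most of the training weight sits at the final noise level. The remaining noise levels then connect the modes of the data.

**Proposition 8 (Plain Langevin dynamics).** *Let $p,\varepsilon,\delta,\Lambda$ be as in Thm. 7. Let $T$ equal $\delta$, $\infty$ or $\delta+\mathrm{Exp}(1)$ with probabilities $1-2\varepsilon$, $\varepsilon$ and $\varepsilon$. Put $S=d\Lambda/\varepsilon^4$, and suppose $\hat s$ has excess risk at most $\varepsilon^3/S$ in (1). Run*

$$y_{i+1}=y_i+h\hat s(y_i)+\sqrt{2h}\,z_i,\qquad y_0\sim\gamma,$$

*for $n=\lceil d^2S^2/(\varepsilon^3\delta^2)\rceil$ steps with $h=S/n$. Then $\mathrm{TV}(\operatorname{Law}(y_n),p_\delta)\lesssim\varepsilon$.*

This bound is quartic in $d$, against the nearly linear bound of Thm. 7.

## 4 Accuracy limits of blind score matching

For comparison, train a conditional network with $T$ uniform on $[\delta,\Lambda]$. By the Girsanov argument of Chen et al. (2023), excess risk $\varepsilon^2/\Lambda$ suffices for the continuous-time reverse diffusion to approximate $\bar p$ within $O(\varepsilon)$. When $d=1$, this loss has $\mathcal R(0)$ of order one. Blind models need much more accuracy.

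**Theorem 9 (The cost of blindness).** *There are universal constants $c,C,d_0>0$ with the following property. Let $\delta\in(0,\frac12]$. In each case below there are laws $p,p'$ satisfying Asm. 1, with $\mathrm{TV}(\bar p,\bar p')\ge c$, and one field that meets the stated bound under both.*

1. *For $d\ge d_0$ and $T=\delta+\mathrm{Exp}(\lambda)$ with any $\lambda\in(0,1]$, the excess risk is at most $C/d$.*
2. *For $d=1$ and any law of $T$ with $\mathcal R(0)<\infty$, the excess risk is at most $\sqrt\delta\,\mathcal R(0)$.*

*Hence any sampler that sees only the field has error at least $c/2$ on one of the two laws, whatever its running time.*

Part 1 shows that the accuracy requirement of Thm. 7 has the optimal power of $d$. Part 2 also covers time-dependent weights in (1), since these can be absorbed into the law of $T$. No choice of weights recovers the logarithmic dependence on $\delta$ of conditional models.

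## 5 Discussion

Noise conditioning is not necessary for polynomial-time generation, even when the noise level cannot be inferred. Its provable benefit is tolerance to training error. Conditional models tolerate an excess risk that decays only logarithmically in $d$ and $1/\delta$, while blind score matching requires polynomial decay.

Several quantitative questions remain. The powers of $\varepsilon$ and $\delta$ in Thm. 7 are worse than those known for conditional models, and we do not claim they are optimal. Thm. 9 bounds the required accuracy, not the number of evaluations. All results concern the score target in (1). Predicting the noise or the clean sample gives a different blind field, which we do not analyze. Finally, our bounds use the ambient dimension, so results based on intrinsic dimension can be better where their assumptions hold.

# Appendix

App. A lists the hypotheses of each result, and App. B covers related work. App. C proves the results of §2. Apps. D and E prove the sampling guarantee. App. F treats equilibrium sampling, and App. G proves the lower bounds.

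## A Ledger of claims

Every claim below is proved as stated, under Asm. 1.

| Claim | Training time $T$ | Further hypotheses |
|---|---|---|
| Props. 3–5 | shifted exponential | exact field |
| Prop. 6, Thm. 7 | shifted exponential | measurable, $L^2(\mu)$-accurate field |
| Prop. 8 | three-part mixture | measurable, $L^2$-accurate field |
| Thm. 9, part 1 | shifted exponential, any $\lambda\le1$ | $d\ge d_0$ |
| Thm. 9, part 2 | arbitrary | $d=1$, $\mathcal R(0)<\infty$ |

## B Extended related work

**Time-independent generators.** Sun et al. (2025) analyze blind models through concentration of the noise-level posterior. Sahraee-Ardakan et al. (2026) study the geometry of the marginal energy and the stability of different regression targets. Poisson flows (Xu et al., 2022) are time-independent, but add a coordinate that records the distance from the data. We work in the original space, with the usual Gaussian corruption.

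**Sampling from one score.** Koehler et al. (2025) show that Langevin dynamics started from data samples can sample mixtures of well-mixing components. Qin and Risteski (2024) use tempering, with the temperature as an extra variable. Prop. 8 needs no mixture structure, stored samples or extra variable. Its proof is a canonical-path argument in the sense of Diaconis and Stroock (1991).

**Techniques.** The Girsanov comparison follows Chen et al. (2023). Controlling discretization by a score martingale follows Benton et al. (2024) and Conforti et al. (2025). Our martingale differs in having a jump at the stopping time. The use of martingales in both time directions goes back to Lyons and Zheng (1988). Vargas et al. (2024) use forward and backward integrals to avoid computing divergences in path weights.

## C Proofs for Section 2

Write $\rho=p_\delta/\gamma$ and $g=\mu/\gamma$. Then $u=\nabla\log g$, $u_\delta=\nabla\log\rho$ and $kg=\lambda\rho$. Let $P_t$ be the OU semigroup and $\mathcal L=\Delta-y\cdot\nabla$ its generator. Both $p_t$ and $\mu$ have second moment at most $d$.

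**Growth.** Each of $p_\delta$ and $\mu$ is the density $q$ of some $A+\sigma_\delta Z$, with $Z$ independent of $A$. Therefore

$$\nabla\log q(y)=-\frac{\mathbb E[Z\mid y]}{\sigma_\delta},\qquad \nabla^2\log q(y)=\frac{\operatorname{Cov}(Z\mid y)-I}{\sigma_\delta^2}.\tag{7}$$

Also $\mathbb E[e^{|Z|^2/2}\mid y]=(2\pi\sigma_\delta^2)^{-d/2}/q(y)$, and $q(y)\ge c_qe^{-|y|^2/\sigma_\delta^2}$ for some $c_q>0$. By Jensen's inequality, $\mathbb E[|Z|^2\mid y]$ grows at most quadratically. Hence $u$ and $u_\delta$ are smooth with linear growth, and $\nabla u$ has quadratic growth. In particular, (4) does not explode.

**Fisher information.** We have $u_t(y)=\mathbb E[\alpha_tX-\alpha_t^2Z/\sigma_t\mid y]$. Thus

$$I_t:=\mathbb E_{p_t}|u_t|^2\le d\Bigl(\alpha_t^2+\frac{\alpha_t^4}{\sigma_t^2}\Bigr)=\frac d{e^{2t}-1}.\tag{8}$$

In particular, $I_\delta\le d/(2\delta)$.

**Proof of Prop. 3.** The function $p_t/\gamma$ solves $\partial_tf=\mathcal Lf$, and its spatial derivatives are locally bounded uniformly in $t\ge\delta$. Integrating by parts against $\lambda e^{-\lambda(t-\delta)}dt$ gives $\mathcal Lg=\lambda(g-\rho)$. Divide by $g$ and use $\mathcal Lg/g=\nabla\!\cdot u+|u|^2-y\cdot u$. ∎

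**Proof of Prop. 4.** Let $X_t$ be an OU process driven by $W$. Itô's formula and (3) give

$$d\log g(X_t)=(\lambda-k-|u|^2)\,dt+\sqrt2\,u\cdot dW_t .$$

The drift of (4) exceeds the OU drift by $2u$, and neither process explodes. From a common starting point, the Girsanov density of (4) on $[0,t]$ is therefore

$$\exp\Bigl(\sqrt2\int_0^t u\cdot dW-\int_0^t|u|^2dr\Bigr)=\frac{g(X_t)}{g(X_0)}\exp\Bigl(-\lambda t+\int_0^tk(X_r)\,dr\Bigr).\tag{9}$$

Now use $Y_0\sim g\gamma$ and $\mathbb P(\tau>t\mid Y)=e^{-H_t}$. For a bounded functional $F$ of the path on $[0,t]$,

$$\mathbb E[F(Y);\tau>t]=e^{-\lambda t}\,\mathbb E_\gamma[F(X)g(X_t)],$$

$$\mathbb E[F(Y);\tau\in dt]=\lambda e^{-\lambda t}\,\mathbb E_\gamma[F(X)\rho(X_t)]\,dt .$$

Here $\mathbb E_\gamma$ refers to the stationary OU process, and the second line uses $kg=\lambda\rho$. Taking $F=1$ gives the law of $\tau$. Reversibility of the stationary process gives both path statements. ∎

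Prop. 4 implies two occupation formulas, which we use repeatedly. For $f\ge0$ and $h\le1$,

$$\mathbb E\int_0^\tau f(Y_t)\,dt=\frac{\mathbb E_\mu f}\lambda,\qquad \mathbb E\sum_{i:\,ih<\tau}hf(Y_{ih})=\frac{h\,\mathbb E_\mu f}{1-e^{-\lambda h}}\le\frac{2\,\mathbb E_\mu f}\lambda.\tag{10}$$

**Proof of Prop. 5.** Work in the filtration $\mathcal F_t$ generated by $Y$ and the indicator $1\{\tau\le t\}$. In this filtration $B$ is Brownian, and $\tau$ has intensity $k(Y_t)$. Define

$$U_t=u(Y_t)\quad(t<\tau),\qquad U_t=u_\delta(Y_\tau)\quad(t\ge\tau).$$

Differentiate (3), using $\nabla k=k(u_\delta-u)$ and the symmetry of $\nabla u$. This gives

$$\Delta u+(\nabla u)b+k(u_\delta-u)=u .$$

The left side is the drift of $U$, including the compensator of its jump. Hence, on $[0,\tau]$,

$$dU_t=u(Y_t)\,dt+dM_t,\qquad d\langle M\rangle_t=\Sigma(Y_t)\,dt,\tag{11}$$

where $M$ is a locally square-integrable martingale stopped at $\tau$.

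To remove localization, we bound $\sup|U_t|$. By (9) and $\nabla P_t=e^{-t}P_t\nabla$,

$$\mathbb E\bigl[e^{-\tau}u_\delta(Y_\tau)\mid Y_0=y\bigr]=\frac\lambda{g(y)}\int_0^\infty e^{-(\lambda+1)t}P_t(\nabla\rho)(y)\,dt=u(y).$$

The Markov property then gives $|U_t|\le\mathbb E[\,|u_\delta(Y_\tau)|\mid\mathcal F_t]$. By Doob's inequality,

$$\mathbb E\sup_t|U_t|^2\le4I_\delta.\tag{12}$$

Apply Itô's formula to $|U|^2$, localize, and pass to the limit using (12). With (10) we obtain

$$I_\delta=\mathbb E_\mu|u|^2+\lambda^{-1}\mathbb E_\mu\bigl[2|u|^2+\operatorname{tr}\Sigma\bigr].$$

This proves the first bound.

For the second, integrate (3) by parts under $p_\delta$, which the growth bounds permit:

$$\lambda^{-1}\mathbb E_\mu k^2=\mathbb E_{p_\delta}k=\lambda+\mathbb E_{p_\delta}\bigl[u\cdot u_\delta-|u|^2\bigr]\le\lambda+I_\delta/4 .$$

For the third, $u(y)$ is the posterior mean of $u_T(y)$. Jensen's inequality and (8) give $\mathbb E_\mu|u|^2\le\lambda\int_\delta^\infty I_t\,dt\le\lambda d\log(1/\sigma_\delta)$. Finally, $\sigma_\delta^2\ge\delta$. ∎

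## D Stability of the cumulative hazard

This appendix proves Prop. 6. Put $\Theta=d/\delta+d/\lambda$ and $t_i=ih$. A subscript $i$ on a field denotes its value at $y_i=Y_{t_i}$. Fields without a subscript are evaluated at $Y_t$. For $t\in(t_i,t_{i+1}]$ with $t<\tau$, define

$$D_t=u(Y_t)-u_i,\qquad V_t=Y_t-y_i .$$

In integrals over several steps, $i$ is the index of the step containing $t$. Almost surely, $\tau$ is not a grid point.

### D.1 Increment bounds

Prop. 5 and $\lambda\log(1/\delta)\le1$ give

$$\mathbb E_\mu\bigl[|y|^2+|u|^2+|b|^2\bigr]\lesssim d,\qquad \mathbb E\operatorname{tr}\langle M\rangle_\tau\lesssim d/\delta.\tag{13}$$

Let $r=t-t_i$. By Prop. 4, conditionally on $\tau>t$,

$$V_t=(1-\alpha_r)Y_t-\sigma_r\xi_t,\tag{14}$$

where $Y_t\sim\mu$ and $\xi_t$ is a standard Gaussian independent of $Y_t$. By (11), $D_t=M_t-M_{t_i}+\int_{t_i}^tu\,dr'$. These two representations, with (10) and (13), yield

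$$\mathbb E\int_0^\tau|D_t|^2dt\lesssim\frac{hd}\delta+\frac{h^2d}\lambda,\qquad \mathbb E\int_0^\tau|V_t|^2dt\lesssim\frac{hd}\lambda.\tag{15}$$

We also need $G=\sup_{t<\tau}(|Y_t|+|u(Y_t)|)$. The reversed path $X_r=Y_{\tau-r}$ is an OU process run for an independent exponential time, so

$$|X_r|^2\le|X_0|^2+2dr+2\sqrt2\int_0^rX\cdot dW .$$

Doob's inequality and $\mathbb E|X_r|^2\le d$ give $\mathbb E\sup_{r\le\tau}|X_r|^2\lesssim d/\lambda$. Together with (12), this gives $\mathbb EG^2\lesssim\Theta$.

### D.2 Discretization error for the exact field

Let $a_i$ be the increment in (6) with $(u,s)$ in place of $(\hat u,\hat s)$. Consider a step with $t_{i+1}<\tau$, and take all integrals over that step. Itô's product rule gives

$$(u_{i+1}-u_i)\cdot(y_{i+1}-y_i)=\int D\cdot dY+\int V\cdot dU+2\int\nabla\!\cdot u\,dt .$$

The divergence therefore cancels against (3):

$$a_i-\int k\,dt=\int(u\cdot s-u_i\cdot s_i)\,dt-\frac12\int D\cdot dY-\frac12\int V\cdot dU .$$

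We have $b=b_i+2D-V$ and $u\cdot s-u_i\cdot s_i=b_i\cdot D-u_i\cdot V+D\cdot(D-V)$. Substituting these, together with (4) and (11),

$$a_i-\int k\,dt=\int\Bigl(\tfrac12b_i\cdot D-\tfrac32u_i\cdot V-D\cdot V\Bigr)dt-\frac1{\sqrt2}\int D\cdot dB-\frac12\int V\cdot dM .$$

Put $\ell_t=t_{i+1}-t\le h$. Integration by parts rewrites the first two terms as

$$\int b_i\cdot D\,dt=\int\ell\,b_i\cdot(u\,dt+dM),\qquad \int u_i\cdot V\,dt=\int\ell\,u_i\cdot(b\,dt+\sqrt2\,dB).$$

Now sum over steps. The $dt$ terms have total absolute value at most a constant times

$$\int_0^\tau\bigl(h|b_i||u|+h|u_i||b|+|D||V|\bigr)\,dt .$$

By (10), (13), (15) and Cauchy–Schwarz, its expectation is $\lesssim h\Theta$.

The other terms are four local martingales, stopped at $\tau$ and evaluated at grid points. For each we use Lenglart's inequality $\mathbb E\sup|L|\le3\,\mathbb E\langle L\rangle_\infty^{1/2}$, valid for locally square-integrable martingales starting at zero.

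- For $\int\ell\,b_i\cdot dM$, the bound is $\lesssim h\,\mathbb E[G(\operatorname{tr}\langle M\rangle_\tau)^{1/2}]\lesssim h\Theta$.
- For $\int\ell\,u_i\cdot dB$, it is $\lesssim h\sqrt{d/\lambda}\le h\Theta$.
- For $\int D\cdot dB$, it is $\lesssim\sqrt{hd/\delta}+h\Theta$, by (15).
- For $\int V\cdot dM$, (14) and Minkowski's inequality give

$$\Bigl(\int_0^\tau V^\top\Sigma V\,dt\Bigr)^{1/2}\le hG\,(\operatorname{tr}\langle M\rangle_\tau)^{1/2}+\Bigl(2h\int_0^\tau\xi_t^\top\Sigma(Y_t)\,\xi_t\,dt\Bigr)^{1/2}.$$

Given $\tau>t$, the vector $\xi_t$ is independent of $Y_t$. The last integral therefore has expectation $\mathbb E\operatorname{tr}\langle M\rangle_\tau\lesssim d/\delta$. This independence avoids a second factor of $d$. Altogether,

$$\mathbb E\max_{n:\,t_n<\tau}\Bigl|\sum_{i<n}a_i-H_{t_n}\Bigr|\lesssim\sqrt{hd/\delta}+h\Theta.\tag{16}$$

### D.3 Error in the field

Let $w=\hat s-s$, and let $\hat a_i$ be the increment in (6). Then

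$$\hat a_i-a_i=-h\bigl(w_i\cdot b_i+|w_i|^2\bigr)+\tfrac12w_i\cdot(y_{i+1}-y_i)-\tfrac12w_{i+1}\cdot(y_{i+1}-y_i).$$

We write the increment of the path in two ways:

$$y_{i+1}-y_i=\int_{t_i}^{t_{i+1}}b\,dt+\sqrt2\,(B_{t_{i+1}}-B_{t_i})=(1-\alpha_h)y_{i+1}-\sigma_h\xi_i' .$$

Use the first form against $w_i$ and the second against $w_{i+1}$. By (10), (13) and Cauchy–Schwarz, the terms containing neither $B$ nor $\xi'$ have expected total absolute value $\lesssim(\varepsilon_{\rm sc}\sqrt d+\varepsilon_{\rm sc}^2)/\lambda$.

The Brownian terms are the values of $\int_0^{t\wedge\tau}w_i\cdot dB$ at grid points. By Doob's inequality and (10), their maximum has $L^2$ norm $\lesssim\varepsilon_{\rm sc}/\sqrt\lambda$.

For the remaining terms, condition on $\tau$ and put $m=\lfloor\tau/h\rfloor$. By Prop. 4, the sequence $y_m,y_{m-1},\dots,y_0$ is an OU chain with standard Gaussian innovations $\xi_i'$. Hence $\sigma_h\sum_{i=n}^{m-1}w_{i+1}\cdot\xi_i'$ is a martingale as $n$ decreases. Every sum over $i<n$ is a difference of two of its values. Doob's inequality and (10) again bound the maximum by a constant times $\varepsilon_{\rm sc}/\sqrt\lambda$ in $L^2$. Since $\varepsilon_{\rm sc}\le1$,

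$$\mathbb E\max_{n:\,t_n<\tau}\Bigl|\sum_{i<n}(\hat a_i-a_i)\Bigr|\lesssim\frac{\varepsilon_{\rm sc}\sqrt d}\lambda.\tag{17}$$

Finally, the increase of $H$ within any one step before $\tau$ is at most $(h\int_0^\tau k^2dt)^{1/2}$. Its expectation is $\lesssim\sqrt{hd/\delta}$, by Prop. 5 and (10). Adding this to (16) and (17) proves Prop. 6. ∎

## E Proof of the sampling guarantee

The parameters of Thm. 7 satisfy the hypotheses of Prop. 6, and $h\le\lambda^4\delta^3/d$. Thus

$$\mathbb E\,\mathcal E_\tau\lesssim\eta:=\lambda^2\delta,\qquad \log(1/\eta)\lesssim\Lambda .$$

We first apply the stopping and output rules, without the cap $N$, to the exact diffusion. We use the same threshold $\zeta$ that defines $\tau$.

**Step 1: the stopping times are close.** Define

$$\hat H^*_t=\max_{n\le t/h}\hat H_n,\qquad \hat\tau=\inf\{t:\hat H_t^*\ge\zeta\},\qquad \kappa=\inf\{t:\mathcal E_t>1\}.$$

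The sampler stops at index $\hat\tau/h$, and $\kappa$ depends only on $Y$. Since $H$ is increasing, $|\hat H_t^*-H_t|\le\mathcal E_t$. For $t<\kappa$, therefore,

$$\mathbb P(\hat\tau>t\mid Y)=e^{-\hat H_t^*}\le e\cdot\mathbb P(\tau>t\mid Y).\tag{18}$$

Let $\Omega=\{\max(\tau,\hat\tau)<\kappa\}$. Letting $t\uparrow\kappa$ in (18) gives

$$\mathbb P(\Omega^c)\le(1+e)\,\mathbb P(\kappa\le\tau)\le(1+e)\,\mathbb P(\mathcal E_\tau\ge1)\lesssim\eta .$$

Fix $t<\kappa$. Given $Y$, the probability that exactly one of $\tau,\hat\tau$ exceeds $t$ is $|e^{-\hat H^*_t}-e^{-H_t}|\le e^{1-H_t}\mathcal E_t$. Integrating in $t$, for every $x>0$,

$$\mathbb E\bigl[|\hat\tau-\tau|;\Omega\bigr]\lesssim\mathbb E\bigl[\tau\min(\mathcal E_\tau,1)\bigr]\le x\,\mathbb E\,\mathcal E_\tau+\mathbb E(\tau-x)_+ .$$

Take $x=\lambda^{-1}\log(1/\eta)$. Since $\mathbb E(\tau-x)_+=e^{-\lambda x}/\lambda$, we obtain

$$\mathbb E\bigl[|\hat\tau-\tau|;\Omega\bigr]\lesssim\eta\Lambda/\lambda=\varepsilon\delta.\tag{19}$$

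**Step 2: the output law.** Let $n_*=\lceil\tau/h\rceil$. Given $(Y,\zeta)$, the indices $\hat\tau/h-j$ and $n_*-j$ are uniform on two intervals of $J$ integers. Their laws differ in total variation by at most $(|\hat\tau-\tau|+h)/\delta$. By Step 1, replacing the stopping index by $n_*$ changes the output law by $O(\varepsilon)$.

Outside an event of probability at most $\mathbb P(\tau<\delta)\le\lambda\delta$, the resulting output is $Y_{\tau-R}$, where

$$R=(\tau\bmod h)+(j-1)h .$$

The density of $R$ is within a factor $e^{\lambda h}$ of the uniform density on $[0,\delta]$. Given $(\tau,j)$ with $R\le\tau$, Prop. 4 shows that $Y_{\tau-R}\sim p_{\delta+R}$. The output law is therefore within $O(\varepsilon)$ of $\bar p$.

The cap changes this by $O(\varepsilon)$, because (18) gives

$$\mathbb P(\hat\tau>Nh)\le\mathbb P(\Omega^c)+e^{1-\lambda Nh}\lesssim\eta+e^{-\Lambda}.$$

**Step 3: the Euler scheme.** Let $\hat Y$ be the continuous interpolation of (5), started from $\mu$. Let $\tilde Y$ follow $Y$ until time $\min(\hat\tau,\kappa)$ and use the Euler drift afterward. On $\Omega$, the paths $Y$ and $\tilde Y$ give the same output.

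Condition on $\zeta$. Girsanov's theorem bounds the relative entropy of $\tilde Y$ with respect to $\hat Y$ by one quarter of the expected integrated squared difference of their drifts along $\tilde Y$. This inequality needs no exponential integrability, by localization and lower semicontinuity of relative entropy (Chen et al., 2023). Averaging over $\zeta$ and using (18), the joint relative entropy is at most

$$\frac14\,\mathbb E\int_0^{\min(\hat\tau,\kappa)}\bigl|b(Y_t)-y_i-2\hat s(y_i)\bigr|^2dt\le\frac e4\,\mathbb E\int_0^\tau|2D-V-2w_i|^2dt .$$

By (10) and (15), this is $\lesssim h\Theta+\varepsilon_{\rm sc}^2/\lambda\lesssim\varepsilon^2$. By Pinsker's inequality, passing to the Euler scheme costs $O(\varepsilon)$.

**Step 4: initialization.** The Gaussian log-Sobolev inequality, Pinsker's inequality and (8) give $\mathrm{TV}(p_t,\gamma)^2\le d/(e^{2t}-1)$. Hence

$$\mathrm{TV}(\mu,\gamma)\le\lambda\int_0^\infty\min\Bigl\{1,\sqrt{d/(e^{2t}-1)}\Bigr\}dt\lesssim\lambda\log(ed)\le\varepsilon .$$

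Starting from $\gamma$ therefore costs another $O(\varepsilon)$. Finally, $N\lesssim\Lambda J/(\lambda\delta)\lesssim d\Lambda^6/(\varepsilon^5\delta^3)$. This proves Thm. 7. ∎

## F Equilibrium sampling

**Proof of Prop. 8.** In this appendix, $\mu=\mathbb E\,p_T$ and $s=\nabla\log\mu$ refer to the three-part training law. Put $X_t=\alpha_tX+\sigma_tZ$, with $X_\infty=Z$. As in (8), $\mathbb E|\dot X_t|^2\le d/(e^{2t}-1)$.

For smooth $f$, integrate along this path and apply Cauchy–Schwarz:

$$\mathbb E|f(X_T)-f(Z)|\le\Bigl(\int_\delta^\infty e^{-(t-\delta)}\,\mathbb E_{p_t}|\nabla f|^2dt\Bigr)^{1/2}\Bigl(\int_\delta^\infty\frac{d\,e^{t}}{e^{2t}-1}\,dt\Bigr)^{1/2}.$$

The first integral is at most $\varepsilon^{-1}\mathbb E_\mu|\nabla f|^2$, and the second is $\lesssim d\Lambda$. The Gaussian Poincaré inequality gives $\operatorname{Var}_\gamma f\le\varepsilon^{-1}\mathbb E_\mu|\nabla f|^2$. Therefore

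$$\|f-\mathbb E_\mu f\|_{L^1(\mu)}\lesssim\sqrt{d\Lambda/\varepsilon}\;\|\nabla f\|_{L^2(\mu)}.\tag{20}$$

Let $Y$ be the Langevin diffusion with drift $s$, started from $\gamma$, and let $f_t$ be its density relative to $\mu$. Then $f_0\le1/\varepsilon$, so $\|f_0\|^2_{L^2(\mu)}\le1/\varepsilon$. The spectral theorem gives $\|\nabla f_S\|_{L^2(\mu)}^2\le1/(\varepsilon S)$. By (20), $\mathrm{TV}(\operatorname{Law}(Y_S),\mu)\lesssim\varepsilon$. Also $\mathrm{TV}(\mu,p_\delta)\le2\varepsilon$.

It remains to discretize. Formula (7) applies to this $\mu$ and gives $\mathbb E_\mu\|\nabla s\|_F^2\lesssim d^2/\delta^2$. For the stationary diffusion, the spectral theorem yields

$$\mathbb E|s(Y_r)-s(Y_0)|^2\le2r\,\mathbb E_\mu\|\nabla s\|_F^2 .$$

The path law started from $\gamma$ is at most $1/\varepsilon$ times the stationary path law. The Girsanov bound for the Euler scheme is thus $\lesssim(S/\varepsilon)(\varepsilon^3/S+hd^2/\delta^2)\lesssim\varepsilon^2$. Pinsker's inequality completes the proof. ∎

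## G Lower bounds

In both parts of Thm. 9, the common field is the exact blind score of $p$. Its excess risk is zero under $p$. Under $p'$ it equals $\mathbb E_{\mu'}|\nabla\log(\mu'/\mu)|^2$, where $\mu'$ is the noise mixture of $p'$.

### G.1 Dependence on the dimension

Let $p$ be the point mass at $0$. Let $p'$ be the law of $\sigma_RZ$, where $R$ is $0$ or an $\mathrm{Exp}(\lambda+2)$ variable, with equal probabilities. Then $\mu$ and $\mu'$ are the laws of $\sigma_TZ$ and $\sigma_{T+R}Z$.

**Separation.** Since $\sigma_1^2<0.9<\sigma_2^2$ and $2\delta\le1$, the event $\{|y|^2>0.9d\}$ has probability $O(1/d)$ under $\bar p$. Under $\bar p'$ it has probability at least $\mathbb P(R\ge2)(1-O(1/d))$, and $\mathbb P(R\ge2)\ge\frac12e^{-6}$. So $\mathrm{TV}(\bar p,\bar p')\ge c$ for large $d$.

**Excess risk.** The density of $T+R$ relative to that of $T$ is

$$f(t)=\frac12+\frac{\lambda+2}4\bigl(1-e^{-2(t-\delta)}\bigr).$$

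It is at least $\frac12$, and it is affine in $\sigma_t^2$ with slope at most $3$. Put $v=\sigma_T^2$ and $Y=\sqrt v\,Z$. The ratio $F=\mu'/\mu$ satisfies

$$F(y)=\mathbb E[f(T)\mid Y=y]\ge\tfrac12,\qquad \nabla F(y)=-y\operatorname{Cov}\bigl(f(T),1/v\mid Y=y\bigr).$$

Let $v'$ be a conditionally independent copy of $v$ given $Y$. Set $Q=|Y|^2/(dv)$ and $Q'=|Y|^2/(dv')$. Each has marginal law $\chi^2_d/d$, and

$$\bigl|\operatorname{Cov}(v,1/v\mid Y)\bigr|=\frac12\,\mathbb E\Bigl[\frac{(v-v')^2}{vv'}\Bigm|Y\Bigr]=\frac12\,\mathbb E\Bigl[\frac{(Q-Q')^2}{QQ'}\Bigm|Y\Bigr].$$

Use $|Y|^2\le dQ$, then Jensen's and Hölder's inequalities. The excess risk is

$$\mathbb E_\mu\frac{|\nabla F|^2}F\lesssim d\;\mathbb E\frac{(Q-Q')^4}{Q\,Q'^2}\le d\,\bigl(\mathbb E|Q-Q'|^8\bigr)^{1/2}\bigl(\mathbb EQ^{-6}\bigr)^{1/2}\lesssim\frac1d .$$

The last step uses $\mathbb E|Q-1|^8\lesssim d^{-4}$, and $\mathbb EQ^{-6}\lesssim1$ for $d\ge13$. ∎

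### G.2 Dependence on the final noise level

Let $p=\gamma$ and $p'=p^\omega$ from Ex. 2, with $1\le\omega\le\delta^{-1/2}$. Both have second moment $1$.

**Separation.** By (2),

$$\mathbb E_{p_t^\omega}\sin(\omega y)=\tfrac14e^{-\omega^2(1-\alpha_t)}\bigl(1-e^{-2\alpha_t\omega^2}\bigr).$$

For $t\le2\delta$ we have $\omega^2(1-\alpha_t)\le2$ and $\alpha_t\omega^2\ge1/e$. This expectation is therefore bounded below by a positive universal constant. It vanishes under $\gamma$, so $\mathrm{TV}(\bar p,\bar p')\ge c$.

**Excess risk.** Put $K=\mathcal R(0)=\mathbb E\,\sigma_T^{-2}$. Averaging (2) over $T$ gives $\mu'/\gamma\ge\frac12$. Since $xe^{-x/2}\le1$ for $x\ge0$,

$$\bigl|\nabla\log(\mu'/\gamma)\bigr|\le\mathbb E\bigl[\omega e^{-\omega^2\sigma_T^2/2}\bigr]\le\min(\omega,K/\omega).$$

The choice $\omega=1$ gives excess risk at most $1$. The choice $\omega=\delta^{-1/2}$ gives at most $K^2\delta$. The smaller of these is at most their geometric mean $K\sqrt\delta$, which proves part 2. ∎
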